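# Simulation vs. Input Data at High Confidence: A Universal Budget Split

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inputs of a simulator are estimated from data, a user who wants a good solution must divide a budget between simulation runs and data collection. The best division is generally believed to depend on the problem. We determine it for a Matérn Gaussian process prior of smoothness $\nu$ and $J$ continuous input parameters, when the solution must be $\varepsilon$-optimal with probability $1-\delta$ and $\delta\to0$. If the solution space is finite ($d=0$) or an interval ($d=1$), the least expected cost over all adaptive procedures is asymptotic to an explicit constant times $(\log\frac1\delta)^{1+(d+J)/(\nu(J+2))}$. Every asymptotically optimal procedure then spends the fraction $J/(J+2)$ on data, whatever the prices, noise levels and response surface, and divides it among the sources by a D-optimal design. There is a phase transition at solution dimension $d=2$. Above it the optimal data fraction tends to zero, and we again find the exact asymptotic cost.

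**Keywords:** Input Uncertainty, Simulation Optimisation, Gaussian Processes, Budget Allocation

## 1 INTRODUCTION

Optimising a simulator helps only if the simulator resembles the real system. Arrival rates, mean demands and similar inputs must be estimated, and a solution that is best at the estimate may be poor at the truth. Buying real data reduces this risk, but leaves less money for simulation.

Ungredda, Pearce and Branke (2020) studied this trade-off in a Bayesian model, with a Gaussian process over solutions and parameters and a separate posterior for the true parameter. Their algorithm, BICO, decides at each step whether to simulate or to collect data. They compare it with procedures that first spend a fixed fraction $p$ of the budget on data, and argue that a good $p$ cannot usually be known beforehand. This leaves open what the best possible procedure achieves and how it divides its budget.

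In this paper we answer both questions for Matérn priors when a good solution is required with high confidence. For a finite or one-dimensional solution space, the best $p$ can be known beforehand: it is $J/(J+2)$, where $J$ is the number of uncertain parameters.

The reason is that the two kinds of information multiply. Data confine the parameter to a small ellipsoid. Simulation must then exclude a better solution at every parameter in that ellipsoid, so the number of runs needed is proportional to its volume. With $n$ runs and $m$ data points, the attainable confidence is governed by the product $n\,m^{J/2}$. Such a product is maximised under a budget by spending in proportion to its exponents, whatever the prices.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the models, an optimal algorithm and the main theorems. Section 5 discusses their consequences and Section 6 concludes. All proofs are in the Appendix.

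## 2 LITERATURE REVIEW

Pearce and Branke (2017) adapted Bayesian optimisation to a fixed distribution of uncertain inputs. Ungredda et al. (2020) added the option of collecting data. Their theory concerns consistency and gives neither rates nor optimal allocations.

For finitely many solutions, Wu and Zhou (2017) and Xu, Zheng and Glynn (2020) divide a budget between a data stage and a simulation stage. Wang and Zhou (2025) run both activities simultaneously and derive allocations from a central limit theorem. These allocations are optimised for particular estimators and depend on variances and sensitivities.

The closest results are those of Song and Kim (2025), extending Kim and Song (2022). For a *finite* parameter set, they obtain an exponential rate of posterior convergence and optimise it over static sampling ratios. Their rate is a minimum, over parameter values, of a data term plus a simulation term. The same structure underlies our condition (4). For continuous parameters, they obtain the rate when the response surface is known, and consistency when it must be simulated. We find the optimal rate and allocation for continuous parameters with an unknown surface, over all adaptive procedures. In the Gaussian process model the rate turns out not to be exponential.

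Judging allocations by an error exponent goes back to Glynn and Juneja (2004) and, for posterior probabilities, to Russo (2020). We use the prior-averaged notion of correctness of Jang, Komiyama and Yamazaki (2024). Wilson (2024) proves termination and correctness of an $(\varepsilon,\delta)$ stopping rule for Bayesian optimisation with known inputs.

Several of our tools have precedents. The local variance constant is the one given by equivalent kernels and learning curves (Rasmussen and Williams 2006, Chapter 7; Le Gratiet and Garnier 2012). Bump functions give the lower bounds of Scarlett, Bogunovic and Cevher (2017). Integrals of inverse gaps measure the cost of certified Lipschitz optimisation (Bachoc, Cesari and Gerchinovitz 2021; Zhao 2026). Our constant for finitely many solutions is a variant of the allocation problem for near-optimal arm identification (Garivier and Kaufmann 2021).

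## 3 PROBLEM FORMULATION

The *solution space* $X\subset\mathbb R^D$ is either a finite set with at least two elements or a box. Its dimension is $d=0$ in the first case and $d=D$ in the second. The *parameter space* is a box $A\subset\mathbb R^J$, $J\ge1$. Boxes are compact with nonempty interior, and $N=D+J$.

Simulating at $z=(x,a)\in X\times A$ costs $c_f>0$. It returns the *target function* $\theta(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Querying *data source* $s\in\{1,\dots,N_s\}$ costs $c_s>0$ and returns an independent draw from $\mathbb P[r\mid s,a^*]$, where $a^*$ is the true parameter. The opportunity cost of a solution is
$$\Delta(x)=\theta(x^*,a^*)-\theta(x,a^*),\qquad x^*\in\arg\max_x\theta(x,a^*).$$

A *procedure* chooses actions sequentially, possibly at random, stops almost surely, and recommends a solution $x_r$. If it makes $n$ runs and $m_s$ queries to source $s$, its spending is
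$$b=(b_0,b_1,\dots,b_{N_s})=(c_fn,\,c_1m_1,\dots,c_{N_s}m_{N_s}).$$
Its total cost is $T=\sum_sb_s$ and its *data fraction* is $p=1-b_0/T$.

Fix a tolerance $\varepsilon>0$, and let $\mathscr F$ be the complete record at stopping. The *posterior risk* is
$$R=\mathbb P[\Delta(x_r)>\varepsilon\mid\mathscr F].$$
A procedure is *$\delta$-correct* if $\mathbb P[\Delta(x_r)>\varepsilon]=\mathbb E R\le\delta$, where probabilities include the priors below. Let $T^*(\delta)$ be the infimum of $\mathbb ET$ over $\delta$-correct procedures. A family of $\delta$-correct procedures is *asymptotically optimal* if $\mathbb ET/T^*(\delta)\to1$ as $\delta\to0$.

## 4 THE ELLIPSOID COVERING ALGORITHM

Sections 4.1 and 4.2 specify the statistical models. Section 4.3 derives the value of a spending plan, Section 4.4 gives the algorithm, and Section 4.5 states the theorems.

### 4.1 Statistical Model for the Target Function

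The prior for $\theta$ is a centred Matérn process on $\mathbb R^N$ with any smoothness $\nu>0$. Its covariance at lag $z$ is $(2\pi)^{-N}\int S_N(\omega)e^{i\omega\cdot z}d\omega$, where
$$S_k(\omega)=\lambda_k(\alpha^2+|\omega|^2)^{-\nu-k/2},\qquad \lambda_k=\sigma_0^2\alpha^{2\nu}(4\pi)^{k/2}\frac{\Gamma(\nu+k/2)}{\Gamma(\nu)},$$
and $\alpha,\sigma_0>0$. On a $k$-dimensional affine subspace the process has spectral density $S_k$. Unequal length scales reduce to this case by rescaling coordinates.

The reproducing kernel Hilbert space $\mathcal H$ has norm $\|g\|_{\mathcal H}^2=(2\pi)^{-N}\int|\hat g|^2/S_N$. After runs at $z_1,\dots,z_n$, the posterior is Gaussian. We write $\mu$ for its mean. Its covariance is the reproducing kernel for the norm
$$\|g\|_n^2=\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_ig(z_i)^2.$$
Put $v(x,a)=\operatorname{Var}[\theta(x,a)-\theta(x_r,a)\mid\mathscr F]$. The Cauchy–Schwarz inequality gives
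$$v(x,a)\ge2[g(x,a)-g(x_r,a)]-\|g\|_n^2\qquad(g\in\mathcal H).\tag{1}$$
Conversely, a posterior variance is at most the prior mean squared error of any linear estimator, computed with the design held fixed.

### 4.2 Statistical Model for the True Parameters

The prior for $a^*$ is uniform on $A$ and independent of $\theta$. Each source is an exponential family,
$$\mathbb P[r\mid s,a]\propto\exp(\phi_s(a)\cdot\mathsf t_s(r)),$$
with respect to some base measure. The map $\phi_s$ is smooth near $A$ and takes values in the interior of the natural parameter space.

Let $I_s(a)$ be the Fisher information of source $s$. We assume that the sources jointly identify $a$ and that $\sum_sI_s(a)$ is positive definite on $A$. This covers the usual Gaussian, gamma, Poisson and Bernoulli input models.

The likelihood factorises under any adaptive procedure, so $\theta$ and $a^*$ remain independent given $\mathscr F$. We write $\pi$ for the posterior density of $a^*$, and set
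$$M=\sum_sm_sI_s(a^*),\qquad q(a)=\tfrac12(a-a^*)^\top M(a-a^*).$$

### 4.3 Value of a Spending Plan

For a dimension $k\ge1$, define
$$F_k(\xi)=\big(\sigma^{-2}+|\xi|^{2\nu+k}/\lambda_k\big)^{-1},\qquad\kappa_k=(2\pi)^{-k}\int_{\mathbb R^k}F_k,\qquad\beta_k=1+\frac k{2\nu}.$$
Without a subscript, $\kappa$ and $\beta$ refer to $k=d+J$ if $d\le1$, and to $k=d$ if $d\ge2$. The cost exponent is
$$\gamma=1+\frac1\nu\max\Big\{\frac{d+J}{J+2},\frac d2\Big\}.\tag{2}$$
Thus $\gamma(1+J/2)=\beta+J/2$ if $d\le1$, and $\gamma=\beta$ if $d\ge2$. The hardness of the instance $(\theta,a^*)$ is
$$H=\begin{cases}\displaystyle\min\Big\{\sum_xu_x^{-\beta}:\ u>0,\ u_x+u_{x^*}\le(\varepsilon+\Delta(x))^2\text{ for }x\ne x^*\Big\},&d=0,\\[2mm]\displaystyle\int_X(\varepsilon+\Delta(x))^{-2\beta}dx,&d\ge1.\end{cases}\tag{3}$$

The following informal calculation motivates the next definition. Runs placed with density $\rho$ leave a posterior variance of about $\kappa\rho^{-1/\beta}$, and $\pi$ is roughly $e^{-q}$. Achieving $R\le e^{-L}$ should therefore require
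$$q(a)+\frac{(\varepsilon+\Delta(x))^2}{2v(x,a)}\ge L\quad\text{for all }x,a.\tag{4}$$
For $d\le1$, solving for $\rho$ and integrating over the ellipsoid $\{q\le L\}$ gives
$$n\sqrt{\det M}\ge C_0HL^{\beta+J/2},\qquad C_0=(2\kappa)^\beta(2\pi)^{J/2}\frac{\Gamma(\beta+1)}{\Gamma(\beta+1+J/2)}.\tag{5}$$
For $d\ge3$, the ellipsoid is narrower than the features of $\theta$ that matter, so its volume drops out.

We accordingly define the *value* of a spending vector $b\ge0$ as
$$\Psi(b)=\begin{cases}\left[\dfrac{b_0\,\det\big(\sum_{s\ge1}b_sI_s(a^*)/c_s\big)^{1/2}}{c_fC_0H}\right]^{2/(J+2)},&d\le1,\\[4mm]\dfrac{b_0}{c_f(2\kappa)^\beta H},&d\ge2.\end{cases}\tag{6}$$
It is continuous and homogeneous of degree one. Let $K$ be the least total cost of a vector with $\Psi(b)=1$. For $d\ge2$, $K=c_f(2\kappa)^\beta H$.

For $d\le1$, let $\Phi(w')=\det\sum_{s\ge1}w'_sI_s(a^*)/c_s$, where $w'$ lists the sources' shares of the data spending. Let $\Phi^*$ be its maximum, whose maximisers are the D-optimal designs. Then
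$$K=\frac{J+2}2\Big(\frac2J\Big)^{J/(J+2)}\Big(\frac{c_fC_0H}{\sqrt{\Phi^*}}\Big)^{2/(J+2)}.$$
In all cases $K$ is positive and bounded above by a deterministic constant, since $H$ is bounded and $\sum_sI_s$ is uniformly positive definite.

### 4.4 Algorithm

The algorithm takes a large $L$ and a slack $\eta\in(0,1)$. Put
$$\ell=\log L,\qquad h_0=L^{-1/(2\nu)},\qquad\tau=h_0L^{-1/(2N)}.$$
To *simulate with density $\rho$* on a $k$-dimensional set is to make $\lceil\rho(z)\tau^k\rceil$ runs at each of its points $z$ on a cubic lattice of spacing $\tau$.

The *pilot runs* are $\lceil\sqrt L\rceil$ replications at each point of a net of $X\times A$ with $O(\sqrt L)$ points and mesh $O(L^{-1/(2N)})$. Interpolating their sample means with a continuous partition of unity of the same mesh gives a function $\tilde\theta$.

**Algorithm 1 (Ellipsoid Covering).**

1. **Pilot.** Make the pilot runs and query each source $\lceil L^\gamma/\ell\rceil$ times. Let $\tilde a$ be a posterior mode. Choose $x_r\in\arg\max\tilde\theta(\cdot,\tilde a)$ and put $\tilde\Delta(x)=\tilde\theta(x_r,\tilde a)-\tilde\theta(x,\tilde a)$. Compute $\tilde H,\tilde\Psi,\tilde K$ from $\tilde\Delta$ and $I_s(\tilde a)$. Let $\tilde b$ be a cheapest vector with $\tilde\Psi(\tilde b)=1$.

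2. **Collect data.** Bring source $s$ up to $m_s=\lceil(\tilde b_s+\eta^{1/J})L^\gamma/c_s\rceil$ samples. With the new mode $\hat a$, set
$$\hat M=\sum_sm_sI_s(\tilde a),\qquad\hat q(a)=\tfrac12(a-\hat a)^\top\hat M(a-\hat a),\qquad\mathcal E=\{a\in A:\hat q(a)\le3L\}.$$

3. **Simulate.** Let $u$ be the minimiser in $\tilde H$ if $d=0$, and let $u_x=(\varepsilon+\tilde\Delta(x))^2$ otherwise. Put
$$\bar L(a)=(L-\hat q(a))_++\eta L,\qquad\rho(x,a)=\Big[\frac{2\kappa(1+\eta)\bar L(a)}{\min(u_x,1/\eta)}\Big]^\beta.\tag{7}$$
Multiply this density by $\sqrt\ell$ on the *margin*. The margin consists of points with $a$ within $1/\ell$ of $\partial A$ and, if $d\ge1$, points with $x$ within $1/\ell$ of $\partial X\cup\{x_r\}$.
   - If $d\le1$, simulate with this density on $X\times\mathcal E$.
   - If $d\ge3$, simulate with it on $X\times\{\hat a\}$. Also simulate with density $Lh_0^{-N}/\ell$ on $X\times\{a\in A:|a-\hat a|\le2h_0\}$.
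   - If $d=2$, simulate instead with density $C_1Lh_0^{-N}$ on $X\times\{a\in A:\operatorname{dist}(a,\mathcal E)\le h_0\}$, for a large constant $C_1$.

4. **Recommend.** If $R\le e^{-L}$, return $x_r$. Otherwise run the safeguard of Appendix A.5.

### 4.5 Properties of the Algorithm

Our main result determines the optimal cost and the allocation of every procedure that attains it.

**Theorem 1.** *Let $L=\log(1/\delta)\to\infty$. If $d\ne2$, then*
$$T^*(\delta)=(\mathbb EK+o(1))\,L^\gamma,$$
*and Algorithm 1, run at level $\log(2/\delta)$ with $\eta\to0$ sufficiently slowly, is asymptotically optimal. If $d=2$, then $T^*(\delta)\asymp L^\gamma$. Every asymptotically optimal family satisfies the following, in probability.*

*(a) If $d\le1$, then $p\to J/(J+2)$ and $\Phi(w')/\Phi^*\to1$.*

*(b) If $d=2$, then $p$ is bounded away from $0$ and $1$.*

*(c) If $d\ge3$, then $p\to0$.*

The next theorem treats a fixed budget $B$. It shows that, for given shares, collecting all the data first loses nothing asymptotically.

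**Theorem 2.** *Let $d\le1$ and $B\to\infty$. All procedures with $T\le B$ satisfy*
$$(\log(1/R))^\gamma\le\Psi(b)+o_P(B).$$
*For every probability vector $w$ with positive entries, there are procedures that collect all their data before simulating, spend $b\le Bw$ componentwise, and satisfy*
$$(\log(1/R))^\gamma\ge\Psi(Bw)-o_P(B).$$

Since $\gamma>1$, the posterior risk decays as a stretched exponential in the budget. The loss of the exponential rate is not specific to Matérn priors.

**Theorem 3.** *Replace the prior for $\theta$ by any centred Gaussian process with continuous paths whose space $\mathcal H$ is dense in $C(X\times A)$. Then $T^*(\delta)/\log(1/\delta)\to\infty$.*

The squared exponential kernel has this density property (Steinwart 2001).

## 5 RESULTS AND DISCUSSION

### 5.1 Fixed Fractions

Let $d\le1$ and $p^*=J/(J+2)$. By (6), shares $w$ with data fraction $p$ have efficiency
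$$K\Psi(w)=\Big(\frac p{p^*}\Big)^{p^*}\Big(\frac{1-p}{1-p^*}\Big)^{1-p^*}\Big(\frac{\Phi(w')}{\Phi^*}\Big)^{1/(J+2)}.\tag{8}$$
A wrong $p$ therefore multiplies the required budget by the exponential of the Kullback–Leibler divergence from Bernoulli$(p^*)$ to Bernoulli$(p)$. With one parameter, one third of the budget should go to data. Spending one half costs about 6% more, and spending one tenth about 22% more.

Suppose each source informs only its own block of $J_s$ coordinates. Then $\Phi(w')\propto\prod_s(w'_s)^{J_s}$, so **source $s$ should receive $J_s/(J+2)$ of the budget and the simulator $2/(J+2)$**. By Theorem 2, no adaptive rule improves asymptotically on these predetermined shares.

### 5.2 Scope

The shares do not depend on sensitivities. At high confidence, the dominant risk is an undetected narrow feature of $\theta$ at a somewhat unlikely parameter value, and the observed slope of $\theta$ does not exclude such a feature. For the same reason, the proof of Proposition 1 shows that when $d\le1$ the runs must be spread across the ellipsoid. Simulating only at a point estimate cannot attain cost of order $L^\gamma$.

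The results are asymptotic and assume the prior. The ellipsoid is wider than the relevant features by a factor of order $L^{(2-d)/(2\nu(J+2))}$, which grows slowly, so small budgets may favour other shares. Our criterion is the probability of a good selection, and we make no claim about the split that minimises expected opportunity cost.

## 6 CONCLUSION

We have determined the cost of high-confidence Bayesian optimisation under continuous input uncertainty for Matérn priors. Below solution dimension two, simulation and data enter through a product, and the optimal data fraction depends only on the number of parameters. Above dimension two, data take a vanishing share. The exact constant at $d=2$ and the exact rate for the squared exponential kernel remain open.

## A APPENDIX

Section A.1 controls the two posteriors and Section A.2 gives matching variance bounds. Sections A.3 and A.4 show that $\Psi(b)\ge L^\gamma$ is asymptotically necessary for $R\le e^{-L}$ and, when $d\neq2$, can be made sufficient. Section A.5 deduces the theorems.

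Throughout, $L\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(L^{-j})$ for every $j$. The positive constants $c,C$ may depend on the model and on other fixed quantities, but not on $L$.

Fix $0<\zeta<\min(\nu,1)$, and let $Y$ be the $\zeta$-Hölder norm of $\theta$ on $X\times A$. It is finite by Kolmogorov's criterion. Fernique's theorem states that an almost surely finite measurable seminorm of a Gaussian element has Gaussian tails (Bogachev 1998, Section 2.8). Hence
$$\mathbb P[Y>t]\le Ce^{-ct^2}.\tag{9}$$
Increments of $\theta$ have prior, and hence posterior, standard deviation at most $C|z-z'|^\zeta$.

We also need two facts about $H$. For $d=0$, replacing the pivot $x^*$ in (3) by another solution $x'$ cannot lower the minimum. Indeed, if $u_x+u_{x'}\le(\varepsilon+\Delta(x))^2$ for all $x\ne x'$, then exchanging $u_{x'}$ and $u_{x^*}$ gives a feasible point of (3). So $H$ is also the minimum over all pivots. It follows by scaling that, for every $d$, changing all gaps by at most $t$ changes $H$ by a factor of at most $(1+t/\varepsilon)^{2\beta}$.

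### A.1 The Two Posteriors

We regard each source as an i.i.d. sequence drawn in advance. A statement that holds for all sample sizes then holds for adaptively chosen ones.

**Lemma 1.** *W.o.p., for all sample sizes with $L^\gamma/\ell\le m_s\le L^\gamma\ell$ and all $a\in A$,*
$$\min\{-\log\pi(a),3L\}=\min\{q(a),3L\}+o(L),$$
*with a deterministic uniform bound on the error.*

*Proof.* Let $Z_s$ be the centred sum of the $m_s$ sufficient statistics from source $s$. The summands have exponential moments uniformly in $a^*$. Bernstein's inequality and a union bound give $|Z_s|\le L^{\gamma/2}\ell^2$ for all $m_s\le L^\gamma\ell$, w.o.p. The log-likelihood ratio of $a$ against $a^*$ is
$$\mathcal L(a)=\sum_s(\phi_s(a)-\phi_s(a^*))\cdot Z_s-\sum_sm_s\mathrm{KL}_s(a^*,a).\tag{10}$$
Write $t=|a-a^*|$. Taylor's formula gives $\mathrm{KL}_s=\frac12(a-a^*)^\top I_s(a^*)(a-a^*)+O(t^3)$. Positive definiteness, identifiability and compactness then give $\sum_s\mathrm{KL}_s\ge ct^2$.

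Let $r_L=L^{(1-\gamma)/2}\ell$. For $t\le r_L$,
$$\mathcal L(a)=-q(a)+O(L^{1/2}\ell^3+L\ell^3r_L)=-q(a)+o(L).$$
For $t>r_L$, the linear term in (10) is negligible beside $L^\gamma t^2/\ell$. Both $q(a)$ and $-\mathcal L(a)$ are therefore at least $cL^\gamma t^2/\ell\ge cL\ell$.

These bounds give $\int_Ae^{\mathcal L}\le e^{o(L)}$. Integrating over $t\le L^{-\gamma}$ gives $\int_Ae^{\mathcal L}\ge e^{-o(L)}$. The claim follows. ∎

**Lemma 2.** *For any procedure that includes the pilot runs, w.o.p. $Y\le\ell$, $\|\tilde\theta-\theta\|_\infty\le1/\ell$ and $\|\mu-\theta\|_\infty\le1/\ell$ on $X\times A$.*

*Proof.* The first claim follows from (9). The error $\|\tilde\theta-\theta\|_\infty$ is at most $CYL^{-\zeta/(2N)}$ plus the largest modulus of $O(\sqrt L)$ centred Gaussians of variance at most $\sigma^2/\sqrt L$. Its $j$-th moment is thus $O(L^{-cj})$, with $c$ independent of $j$. Since $\|\mu-\tilde\theta\|_\infty\le\mathbb E[\|\theta-\tilde\theta\|_\infty\mid\mathscr F]$, Jensen's inequality gives the same bound for $\|\mu-\theta\|_\infty$. Apply Markov's inequality. ∎

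### A.2 Posterior Variance

Let $V$ be a $k$-dimensional coordinate subspace of $\mathbb R^N$. The first lemma applies to arbitrary designs.

**Lemma 3.** *For each $\eta>0$ there are $\rho_0$ and $C_2$ with the following property. Let $Q$ be a compact subset of a translate of $V$ with $k$-volume $|Q|>0$. Let $\rho\ge\rho_0$ and $h=\rho^{-1/(2\nu+k)}$, and suppose at most $\rho|Q|$ runs lie within $C_2h$ of $Q$. Then there are smooth $g_z\in\mathcal H$, $z\in Q$, supported within $C_2h$ of $z$ and bounded by $O(h^{2\nu})$, such that*
$$\frac1{|Q|}\int_Q\big(2g_z(z)-\|g_z\|_n^2\big)dz\ge(1-\eta)\kappa_k\rho^{-1/\beta_k}.$$

*Proof.* For a Schwartz function $G$ on $\mathbb R^N$, put
$$E(G)=(2\pi)^{-N}\int|\hat G(\xi)|^2\frac{|\xi|^{2\nu+N}}{\lambda_N}d\xi,\qquad W(G)=\sup_y\int_VG(y+t)^2dt.$$
Write $\xi=(\xi_1,\xi_2)$ with $\xi_1\in V$, and let
$$P(\xi)=\frac{\lambda_N|\xi|^{-2\nu-N}}{\lambda_k|\xi_1|^{-2\nu-k}}.$$
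The formula for $\lambda_k$ gives $(2\pi)^{k-N}\int P\,d\xi_2=1$. If $k=N$, this just says $P=1$.

Define $G$ by $\hat G=\chi F_k(\xi_1)P$, where $0\le\chi\le1$ is smooth, even and compactly supported in $\{\xi_1\ne0\}$. As $\chi\uparrow1$, we have $G(0)\to\kappa_k$. Integrating out $\xi_2$ gives
$$E(G)\le(2\pi)^{-k}\int F_k(\xi_1)^2|\xi_1|^{2\nu+k}\lambda_k^{-1}d\xi_1.$$
The restriction of $G$ to any translate of $V$ has Fourier transform bounded in modulus by $F_k$. Thus $W(G)\le(2\pi)^{-k}\int F_k^2$, and so $E(G)+\sigma^{-2}W(G)\le\kappa_k$. For suitable $\chi$,
$$2G(0)-E(G)-\sigma^{-2}W(G)>(1-\eta)\kappa_k.\tag{11}$$
Multiplying $G$ by a wide smooth cutoff preserves $G(0)$, does not increase $W(G)$, and changes $E(G)$ arbitrarily little. We may therefore assume that $G$ satisfies (11) and is supported in a ball of radius $C_2$.

Take $g_z(y)=h^{2\nu}G((y-z)/h)$. Scaling and dominated convergence give $\|g_z\|_{\mathcal H}^2=h^{2\nu}(E(G)+o(1))$ as $h\to0$. Also,
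$$\frac1{|Q|}\int_Q\sum_ig_z(z_i)^2dz\le\rho h^{4\nu+k}W(G)=h^{2\nu}W(G).$$
Since $h^{2\nu}=\rho^{-1/\beta_k}$, the claim follows from (11). ∎

For the upper bound, call a real $\psi\in C_c^\infty(V)$ a *smoother* if $\int\psi=1$ and its moments of orders $1,\dots,\lfloor\nu\rfloor$ vanish. Then $|1-\hat\psi(\xi)|\le C\min(|\xi|^{\lfloor\nu\rfloor+1},1)$, so the following quantity is finite:
$$\kappa(\psi)=(2\pi)^{-k}\int\big(\lambda_k|\xi|^{-2\nu-k}|1-\hat\psi|^2+\sigma^2|\hat\psi|^2\big)d\xi.$$
Monomials are linearly independent on every open set, so a smoother can be supported in the intersection of the unit ball with any orthant. We call such a smoother *one-sided*. At any point of a box, some one-sided smoother has its rescaled support inside the box.

Given sample means $\bar y(z')$ on a lattice of spacing $\tau$ in $z+V$, define an estimator and a *residual* by
$$\hat\theta(z)=(\tau/h)^k\sum_{z'}\psi\Big(\frac{z'-z}h\Big)\bar y(z'),\qquad\theta_h(z)=\theta(z)-\int_V\psi(t)\theta(z+ht)dt.$$

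**Lemma 4.** *We have $\inf_\psi\kappa(\psi)=\kappa_k$. Fix a smoother, let $h_0/\ell\le h\le h_0\ell$, and suppose each lattice point used has at least $\rho\tau^k$ runs. Then $\theta(z)-\hat\theta(z)$ is the sum of $\theta_h(z)$, simulation noise, and a remainder of variance $o(h^{2\nu})$, uniformly in $z$. If $h=\rho^{-1/(2\nu+k)}$, its mean square is at most $(\kappa(\psi)+o(1))\rho^{-1/\beta_k}$.*

*Proof.* The integrand of $\kappa(\psi)$ has pointwise minimum $F_k$, attained at $\hat\psi=F_k/\sigma^2$. Modify this function smoothly so that it equals $1$ near zero and $0$ far away. By dominated convergence, the integral changes arbitrarily little. The inverse transform is a Schwartz function with the required moments. Cut it off far away, and restore the moments by adding a small combination of fixed test functions. The resulting smoothers converge to it in the Schwartz topology, so their values $\kappa(\psi)$ converge too. This proves the first claim.

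By Poisson summation, the transfer function of the lattice weights differs from $\hat\psi(h\omega)$ by at most
$$\sum_{j\in\mathbb Z^k\setminus\{0\}}|\hat\psi(h(\omega-2\pi j/\tau))|.$$
For $|\omega|\le1/\tau$, this is smaller than any power of $\tau/h$, and hence of $1/L$. For $|\omega|>1/\tau$, both transfer functions are bounded and $S_k$ has mass $O(\tau^{2\nu})=o(h^{2\nu})$. This bounds the remainder.

The residual has spectral density $|1-\hat\psi(h\omega)|^2S_k(\omega)$, and $S_k(\omega)\le\lambda_k|\omega|^{-2\nu-k}$. The noise is independent of $\theta$ and has variance at most $(1+o(1))\sigma^2\|\psi\|_2^2/(\rho h^k)$. Adding the two variances proves the last claim. ∎

### A.3 Necessary Spending

**Proposition 1.** *For any procedures indexed by $L$, any $\eta_0>0$ and any $\Lambda<\infty$,*
$$\mathbb P\big[R\le e^{-L},\ T\le\Lambda L^\gamma,\ \Psi(b)\le(1-\eta_0)L^\gamma\big]\to0.$$
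*If $d=2$, the same holds with the last condition replaced by $n(T-b_0)^{J/2}\le c'L^{\gamma(1+J/2)}$, for some $c'=c'(\theta,a^*)>0$.*

*Proof.* **Step 1: reduction.** After the procedure stops, add the pilot runs and $\lceil L^\gamma/\ell\rceil$ samples from each source, keeping $x_r$ unchanged. This adds $o(L^\gamma)$ to the spending, which does not affect the claims by continuity and homogeneity. The new risk has conditional mean $R$. By Markov's inequality, the probability that $R\le e^{-L}$ while the new risk exceeds $Le^{-L}$ is at most $1/L$.

From now on, all symbols refer to the enlarged procedure. We may assume that $R\le Le^{-L}$, that $T=O(L^\gamma)$, and that the conclusions of Lemmas 1 and 2 hold.

Fix a continuous $\theta$ and an interior $a^*$. We show that these assumptions force the required spending once $L$ exceeds a threshold depending only on $(\theta,a^*,\eta_0,\Lambda)$ and the model. Dominated convergence then proves the proposition. Constants in this proof may depend on $(\theta,a^*)$.

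**Step 2: small risk forces small variance.** For each fixed $t<1$, we claim that
$$v(x,a)\le(1+o(1))\frac{(\varepsilon+\Delta(x))^2}{2(L-q(a))}\quad\text{uniformly over }x\in X\text{ and }q(a)\le tL.\tag{12}$$
This is immediate if $2Lv(x,a)\le\varepsilon^2$, so assume otherwise.

Let $\mathcal B$ be the ball around $a$ of radius $L^{-j}$, where $j>\max(\gamma,1/\zeta)$. It shrinks to $a^*$, so it eventually lies in $A$. Lemma 1 gives $\pi(\mathcal B)\ge e^{-q(a)-o(L)}$.

For $a'\in\mathcal B$, the posterior mean of $\theta(x,a')-\theta(x_r,a')$ is at least $-\Delta(x)-o(1)$ by Lemma 2. Its standard deviation is $\sqrt{v(x,a)}+O(L^{-j\zeta})=(1+o(1))\sqrt{v(x,a)}$. Posterior independence and the Gaussian tail estimate give
$$Le^{-L}\ge R\ge\exp\Big(-q(a)-\frac{(\varepsilon+\Delta(x))^2}{2v(x,a)}-o(L)\Big).$$
This proves (12).

**Step 3: cells.** Fix a small $\eta>0$ and finitely many disjoint closed cubes $U_j$ in the open unit ball of $\mathbb R^J$. Put
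$$A_j=a^*+\sqrt{2L}\,M^{-1/2}U_j.$$
The image of $y\in U_j$ has $q=L|y|^2$, and $|A_j|=(2L)^{J/2}|U_j|/\sqrt{\det M}$.

Since $\|M\|=O(L^\gamma)$, distinct $A_j$ are at least $cL^{(1-\gamma)/2}$ apart. When $d\le1$, we have $\gamma<1+1/\nu$, so this distance divided by $h_0$ tends to infinity. We will use
$$\int_{\mathbb R^J}(1-|y|^2)_+^\beta dy=\pi^{J/2}\frac{\Gamma(\beta+1)}{\Gamma(\beta+1+J/2)}.\tag{13}$$

**Step 4: the case $d\ge1$.** Fix finitely many disjoint small closed cubes $X_i\subset X$. Use the cells $Q=X_i\times A_j$ if $d=1$, and $Q=X_i\times\{a^*\}$ if $d\ge2$. Set
$$v_Q=\max_Q\frac{(\varepsilon+\Delta(x))^2}{2(L-q(a))},\qquad\rho_Q=\Big(\frac{(1-2\eta)\kappa}{v_Q}\Big)^\beta.$$
The corresponding $h$ in Lemma 3 is of order $h_0$. The $C_2h$-neighbourhoods of the cells are therefore eventually disjoint. At most one cube $X_i$ lies within such a distance of $x_r$, and we discard its cells.

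Suppose a remaining cell had at most $\rho_Q|Q|$ runs in its neighbourhood. The functions $g_z$ of Lemma 3 vanish on $\{x_r\}\times A$. By (1), the average of $v$ over $Q$ would then be at least $v_Q(1-\eta)/(1-2\eta)$, contradicting (12). Hence $n\ge\sum_Q\rho_Q|Q|$, summed over the remaining cells.

After removing the factors involving $L$ and $M$, this is a lower Riemann sum in the fixed coordinates $(x,y)$, or $x$ alone if $d\ge2$. Take $\eta$ small and the cubes fine and nearly exhaustive. By (13), for any prescribed $\eta_1>0$, eventually
$$n\sqrt{\det M}\ge(1-\eta_1)C_0HL^{\beta+J/2}\quad(d=1),\qquad n\ge(1-\eta_1)(2\kappa)^\beta HL^\beta\quad(d\ge2).\tag{14}$$

**Step 5: the case $d=0$.** Fix $j$. Let $n_{xj}$ count the runs at solution $x$ whose parameter is within one third of the separation distance of $A_j$. Put $\rho_x=n_{xj}/|A_j|+\eta L^\beta$. The corresponding bandwidths are $h_x=O(h_0)$, so Lemma 3 applies to each $\{x\}\times A_j$.

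For $x\ne x_r$, use $g=g_{(x,a)}-g_{(x_r,a)}$ in (1). The two summands have supports a fixed distance apart. The inverse Fourier transform of $1/S_N$ is a bounded function away from the origin, because a sufficiently high power of the Laplacian applied to $1/S_N$ is integrable. The inner product of the summands in $\mathcal H$ is therefore at most a constant times the product of their $L^1$ norms. That product is $O((h_xh_{x_r})^{2\nu+N})=o(\rho_x^{-1/\beta})$.

Average over $a\in A_j$ and use (12). With $t_j=\max_{U_j}|y|^2$, the numbers
$$u_x=2(1-2\eta)\kappa L(1-t_j)\rho_x^{-1/\beta}$$
eventually satisfy $u_x+u_{x_r}\le(\varepsilon+\Delta(x))^2$ for all $x\ne x_r$. Hence $\sum_xu_x^{-\beta}\ge H$, that is,
$$\sum_xn_{xj}\ge|A_j|L^\beta\Big(H\big(2(1-2\eta)\kappa(1-t_j)\big)^\beta-\eta|X|\Big).$$
Summing over $j$, refining the cubes and taking $\eta$ small gives the first bound of (14) for $d=0$ as well. By (6), the bounds (14) prove the first claim.

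**Step 6: the extra bound for $d=2$.** Of two fixed disjoint closed cubes in $X$, one is bounded away from $x_r$. Call it $X_1$. Apply the argument of Step 4 to the single cell $X_1\times A_1$, with $k=N$ in Lemma 3. No separation is needed, and we obtain
$$n\sqrt{\det M}\ge cL^{\beta_N+J/2}=cL^{\gamma(1+J/2)}.$$
Finally, $\det M\le C(T-b_0)^J$. ∎

### A.4 Sufficient Spending

**Proposition 2.** *Fix $\eta$. Let Step 2 of Algorithm 1 use any sample sizes, determined by the pilot, with $cL^\gamma\le m_s\le CL^\gamma$. Then after Step 3, w.o.p. $R\le e^{-L}$. Apart from a nonnegative term of expectation $o(L^\gamma)$, the number of runs is at most*
$$\frac{(C_0\tilde H+O(\eta))L^{\beta+J/2}}{\sqrt{\det\hat M}}\ \ (d\le1),\qquad O(L^\gamma)\ \ (d=2),\qquad\big((2\kappa)^\beta\tilde H+O(\eta)\big)L^\gamma\ \ (d\ge3).$$
*The constants in $O(\eta)$ depend only on the model.*

*Proof.* Work on the events of Lemmas 1 and 2. A posterior mode has density at least $\pi(a^*)=e^{o(L)}$, so it satisfies $q=o(L)$. Thus $|\tilde a-a^*|\le r_L$, $\hat M=(1+o(1))M$ as quadratic forms, and $q(\hat a)=o(L)$. The triangle inequality for the norm defined by $M$ then gives
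$$\pi(a)\le\exp\big(-\min\{\hat q(a),3L\}+o(L)\big).\tag{15}$$
The set $\mathcal E$ lies within $O(r_L)$ of $a^*$. By Lemma 2, uniformly on $X\times\mathcal E$,
$$\tilde\Delta(x)=\Delta(x)+o(1),\qquad\mu(x,a)-\mu(x_r,a)=-\tilde\Delta(x)+o(1).\tag{16}$$

**Step 1: variances.** We show that
$$v(x,a)\le\frac{(\varepsilon+\tilde\Delta(x))^2}{2\bar L(a)}\quad\text{whenever }\hat q(a)\le2L.\tag{17}$$
The numbers $u_x$ are bounded below. For $d=0$, this holds because $\sum_xu_x^{-\beta}\le|X|(\varepsilon^2/2)^{-\beta}$. So the density (7) is of order $L^\beta$ and its bandwidth is of order $h_0$.

*Let $d\le1$.* A displacement of size $O(h_0)$ changes $\sqrt{\hat q}$ by $O(L^{\gamma/2}h_0)=o(\sqrt L)$, and changes $\tilde\Delta$ by $o(1)$. Each smoothing window therefore stays in $\{\hat q\le3L\}$, and (7) is constant on it up to a factor $1+o(1)$.

Consider first points in the inner half of the margin, defined with $1/(2\ell)$ in place of $1/\ell$. A one-sided smoother and the increased density give mean squared error $o(1/L)$ by Lemma 4. At all other points, use a smoother with $\kappa(\psi)\le(1+\eta/3)\kappa$. In both cases the mean squared error at $(x,a)$ is eventually at most
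$$\frac{1+\eta/2}{1+\eta}\cdot\frac{u_x}{2\bar L(a)}.\tag{18}$$
If $d=1$, the error at $(x_r,a)$ has mean square $o(1/L)$, and (17) follows.

If $d=0$, we have $u_x+u_{x_r}\le(\varepsilon+\tilde\Delta(x))^2$ for $x\ne x_r$. It suffices to show that the errors at $(x,a)$ and $(x_r,a)$ have covariance $o(1/L)$. This is clear in the inner margin. Elsewhere, their noises are independent, and their residuals have covariance
$$(2\pi)^{-J}\int(1-\hat\psi(h\omega))\overline{(1-\hat\psi(h'\omega))}\,S_J(\omega)\,\varphi\Big((x-x_r)\sqrt{\alpha^2+|\omega|^2}\Big)d\omega.$$
Here $h,h'\asymp h_0$ are the two bandwidths, and $\varphi$ is the characteristic function of the density proportional to $(1+|t|^2)^{-\nu-N/2}$ on $\mathbb R^D$. Since $\varphi$ vanishes at infinity, the substitution $\xi=h\omega$ and dominated convergence show that the covariance is $o(h^{2\nu})=o(1/L)$.

*Let $d\ge3$.* On the slice $X\times\{\hat a\}$, the same argument gives (18), with mean squared error $o(1/L)$ at $x_r$. Since $\bar L(a)\le\bar L(\hat a)$, it remains to show that $\theta(x,a)-\theta(x,\hat a)$ has posterior variance $o(1/L)$, uniformly on $X\times\mathcal E$.

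Here $|a-\hat a|/h_0=O(L^{-1/(4\nu)})$. Estimate both values from the $N$-dimensional lattice, using the same one-sided smoother and bandwidth $h_0$. The difference of the residuals has variance
$$(2\pi)^{-N}\int|1-\hat\psi(h_0\omega)|^2\,|1-e^{i\omega\cdot(0,a-\hat a)}|^2S_N(\omega)d\omega=o(h_0^{2\nu}),$$
again by scaling and dominated convergence. The two sets of weights differ by $O((\tau/h_0)^N|a-\hat a|/h_0)$ at $O((h_0/\tau)^N)$ points. The noise in the difference therefore has variance $O(L^{-1/(2\nu)}\ell/L)=o(1/L)$. The remainders are also $o(1/L)$ by Lemma 4.

*Let $d=2$.* One-sided smoothers with $k=N$ give mean squared error $O(C_1^{-1/\beta_N}/L)$ on $X\times\mathcal E$. For large $C_1$, this is at most $\varepsilon^2/(16L)$. Then $v\le\varepsilon^2/(4L)$, which implies (17).

**Step 2: risk.** By (9) and Markov's inequality, w.o.p. $\mathbb P[Y>L\mid\mathscr F]\le e^{-2L}$. Take an $L^{-2/\zeta}$-net $X_L$ of $X$ of size polynomial in $L$. If $Y\le L$ and $\Delta(x_r)>\varepsilon$, then some $x\in X_L$ has $\theta(x,a^*)-\theta(x_r,a^*)>\varepsilon-1/L$. A union bound, the Gaussian tail bound and (15)–(17) give
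$$R\le e^{-2L+o(L)}+|X_L|\int_{A\cap\{\hat q\le2L\}}e^{-\hat q(a)-\bar L(a)+o(L)}da\le e^{-(1+\eta)L+o(L)}.$$
Hence $R\le e^{-L}$ for large $L$.

**Step 3: number of runs.** All replication counts tend to infinity, so rounding costs a factor $1+o(1)$. First ignore the increase on the margin. For $d\le1$, slow variation bounds the number of runs by
$$(1+o(1))\int_X\int_{\hat q\le4L}\rho,$$
with counting measure on $X$ if $d=0$. Since $\min(u_x,1/\eta)^{-\beta}\le u_x^{-\beta}+\eta^\beta$, formula (13) gives the stated bound.

For $d\ge3$, integrating $\rho(x,\hat a)$ gives the stated bound, and the second lattice adds $O(Lh_0^{-d}/\ell)=o(L^\gamma)$ runs. For $d=2$, the set $\mathcal E$ has diameter $O(h_0)$, so there are $O(Lh_0^{-2})=O(L^\gamma)$ runs.

The margin in $x$ has volume $O(1/\ell)$ and adds $O(L^\gamma/\sqrt\ell)$ runs. The margin in $a$ adds $O(L^\gamma\sqrt\ell)$ runs, but only if $a^*$ is within $2/\ell$ of $\partial A$, which has probability $O(1/\ell)$. The pilot adds $O(L)$ runs. Outside the events of Lemmas 1 and 2, the number of runs is still bounded by a polynomial in $L$. All these contributions have expectation $o(L^\gamma)$. ∎

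### A.5 Proofs of the Theorems

**The safeguard.** Using fresh observations, make $\lceil L^2\rceil$ runs at each point of a polynomial-size $L^{-2/\zeta}$-net of $X\times A$. Draw $\lceil L^{2+4/\zeta}\rceil$ samples from each source. Choose $\check a\in A$ by a least squares fit of the means $\mathbb E_a\mathsf t_s$ to their sample averages. Estimate $\theta(x,a^*)$ by the sample mean at the net point nearest to $(x,\check a)$, and return a maximiser.

To bound its error, note that
$$\sum_s(\phi_s(a)-\phi_s(a'))\cdot(\mathbb E_a\mathsf t_s-\mathbb E_{a'}\mathsf t_s)=\sum_s\big(\mathrm{KL}_s(a,a')+\mathrm{KL}_s(a',a)\big)\ge c|a-a'|^2.$$
The mean map thus has a Lipschitz inverse. By Bernstein's inequality, Gaussian tails and (9), the following hold with probability at least $1-e^{-cL^2}$:

- $|\check a-a^*|\le CL^{-2/\zeta}$;
- every sample mean on the net is accurate to $\varepsilon/4$;
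- $Y\le L$.

The estimate of $\theta(\cdot,a^*)$ is then uniformly accurate to $\varepsilon/2$. So the safeguard has polynomial cost and, for large $L$, errs with probability at most $e^{-L}$.

**Proof of Theorem 1.** Algorithm 1 errs with probability at most $2e^{-L}$, so it is $\delta$-correct at level $\log(2/\delta)\sim\log(1/\delta)$. By Proposition 2, the safeguard contributes $o(1)$ to its expected cost.

For $d\le1$, Step 2 of the algorithm ensures
$$\hat M\succeq L^\gamma\sum_{s\ge1}\tilde b_sI_s(\tilde a)/c_s,\qquad\det\hat M\ge c\eta L^{\gamma J},$$
with $c$ independent of $\eta$. Since $\tilde\Psi(\tilde b)=1$, the main term of the simulation cost in Proposition 2 is at most $(\tilde b_0+O(\sqrt\eta))L^\gamma$. The same bound is immediate for $d\ge3$. By (16) and the continuity of $H$ and $I_s$, the bounded variables $\tilde K$ tend to $K$ in probability. For $d\ne2$, therefore,
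$$\limsup\mathbb ET/L^\gamma\le\mathbb EK+O(\eta^{1/(2J)}).$$
Letting $\eta\to0$ slowly gives the upper bound. For $d=2$, any fixed $\eta$ gives $\mathbb ET=O(L^\gamma)$.

Now take any $\delta$-correct family. Markov's inequality gives $\mathbb P[R>\delta^{1-\eta}]\le\delta^\eta\to0$ for every $\eta\in(0,1)$. Apply Proposition 1 at level $(1-\eta)L$ with $\eta$ arbitrarily small. For every $\Lambda$, it gives
$$\Psi(b)\ge(1-o_P(1))L^\gamma\quad\text{on }\{T\le\Lambda L^\gamma\}.\tag{19}$$
Since $T\ge K\Psi(b)$ and $K$ is bounded, $(K-T/L^\gamma)_+\to0$ in probability and in mean. Hence $\liminf\mathbb ET/L^\gamma\ge\mathbb EK>0$ for every $d$. This proves the claims about $T^*(\delta)$.

Suppose the family is asymptotically optimal and $d\ne2$. Then $\mathbb E[T/L^\gamma-K]\to0$ and the negative part vanishes in mean, so $T/L^\gamma\to K$ in mean. With (19), this gives $K\Psi(b/T)\to1$ in probability.

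For $d\le1$, use (8). The product of its first two factors has its unique maximum $1$ at $p=p^*$, and the third factor is at most $1$. This proves (a). For $d\ge3$, we have $K\Psi(b/T)=1-p$, which proves (c).

For $d=2$, Markov's inequality gives $T=O_P(L^\gamma)$. By (19), $b_0/L^\gamma$ is bounded away from zero in probability. By the second claim of Proposition 1, so is $(T-b_0)/L^\gamma$. This proves (b). ∎

**Proof of Theorem 2.** Fix $\eta_0\in(0,1)$ and $\Lambda$. Suppose that $1/K\le\Lambda$ and $(\log(1/R))^\gamma>\Psi(b)+2\eta_0B$. Choose a multiple $t$ of $\eta_0$ with
$$\Psi(b)/B+\eta_0\le t\le\Psi(b)/B+2\eta_0\le\Lambda+2.$$
For $L^\gamma=tB$, we then have
$$R\le e^{-L},\qquad T\le L^\gamma/\eta_0,\qquad\Psi(b)\le\Big(1-\frac{\eta_0}{\Lambda+2}\Big)L^\gamma.$$
There are finitely many possible $t$, and each of these events has vanishing probability by Proposition 1. Letting $\Lambda\to\infty$ proves the first claim.

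For the second, begin by drawing $\lfloor w_sB/c_s\rfloor$ samples from each source. Use the posterior mode as both $\tilde a$ and $\hat a$. Next make the pilot runs at level $B^{1/\gamma}$. Let $t$ be the largest multiple of $\eta_0$ not exceeding $\min\{(1-\eta_0)\tilde\Psi(w),1/\eta_0\}$. If $t>0$, perform Step 3 of Algorithm 1 with $L^\gamma=tB$, provided the total simulation cost stays within $w_0B$.

There are finitely many positive values of $t$, and each gives $L\asymp B^{1/\gamma}$. The proof of Proposition 2 applies to each, because it uses the pilot only through the accuracy bounds of Lemmas 1 and 2. The simulation cost is at most
$$B\big[w_0(t/\tilde\Psi(w))^{1+J/2}+C\eta+o_P(1)\big]\le B\big[(1-\eta_0)w_0+C\eta+o_P(1)\big],$$
where $C$ does not depend on $\eta$. For small $\eta$, the runs are affordable with probability tending to one. Thus $(\log(1/R))^\gamma\ge tB$ with probability tending to one. Since $\tilde\Psi(w)\to\Psi(w)$ in probability, letting $\eta_0\to0$ slowly completes the proof. ∎

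**Proof of Theorem 3.** Take a $\delta$-correct family and put $L=\log(1/\delta)$. Fix $\Lambda$, and consider the event that $T\le\Lambda L$ and $\|\mu\|_\infty\le\Lambda$.

By Bernstein's inequality, w.o.p. $|Z_s|\le L^{3/4}$ for all sample sizes allowed on this event. Equation (10) then gives
$$-C\Lambda L|a-a^*|^2-o(L)\le\mathcal L(a)\le o(L).$$
So there is a fixed $r_0>0$ such that $\pi(a)\ge e^{-L/4}$ for all $a\in A$ within $r_0$ of $a^*$.

Fix an integer $n_0$. Choose finitely many disjoint closed cubes $A_j\subset A$ such that every ball of radius $r_0$ centred in $A$ contains at least $n_0$ of them. Fix distinct $x_1,x_2\in X$, and put $r_1=|x_1-x_2|/2$. Approximating continuous bumps with disjoint supports gives functions $g_{ij}\in\mathcal H$, $i=1,2$, such that
$$g_{ij}\ge2\text{ on }\{x_i\}\times A_j,\qquad|g_{ij}(x,a)|\le1\text{ if }|x-x_i|\ge r_1,\qquad\sum_jg_{ij}^2\le10.$$

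Choose $i$ with $|x_r-x_i|\ge r_1$. Among the $n_0$ cubes within $r_0$ of $a^*$, some $A_j$ satisfies
$$\|g_{ij}\|_n^2\le\frac{10\Lambda L}{\sigma^2c_fn_0}+O(1).$$
Applying (1) to multiples of $g_{ij}$ gives $v(x_i,a)\ge\|g_{ij}\|_n^{-2}$ on $A_j$. Therefore
$$R\ge\exp\Big(-\frac L4-\frac{5(\varepsilon+2\Lambda)^2\Lambda L}{\sigma^2c_fn_0}-o(L)\Big)>e^{-L/2}$$
when $n_0$ and then $L$ are large.

But $\mathbb P[R>e^{-L/2}]\le\sqrt\delta\to0$. Also, $\mathbb P[\|\mu\|_\infty>\Lambda]\le\mathbb E\|\theta\|_\infty/\Lambda$. Hence $\limsup\mathbb P[T\le\Lambda L]\le\mathbb E\|\theta\|_\infty/\Lambda$, and so
$$\liminf\mathbb ET/L\ge\Lambda-\mathbb E\|\theta\|_\infty.$$
Since $\Lambda$ is arbitrary, the theorem follows. ∎
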